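# The extension complexity of the double traveling salesman problem with multiple stacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double TSP with multiple stacks asks for a pickup circuit and a delivery circuit on $n$ items that are compatible with $s$ last-in-first-out stacks of capacity $q$. For every fixed $s$ and every $q\ge n/s$, we determine the size of its smallest linear and semidefinite formulations, up to a constant factor in the exponent. The polytope with arc and precedence variables needs size $2^{\Theta(n)}$ for one stack, $2^{\Theta(n\log\log n)}$ for two, and $2^{\Theta(n\log n)}$ for three or more. With arc variables alone, the size for two stacks drops to $2^{\Theta(n)}$, and we solve this case in $2^{n+O(\sqrt n\log n)}$ operations. For each fixed $s\ge3$, size $2^{\Omega(n\log n)}$ is needed even to approximate symmetric metric instances within a sufficiently small constant error. The lower bounds are unconditional and build on a recent rank theorem of Pelleriti and Pokutta.

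*MSC:* 90C27, 90C57, 90C22, 90C39

*Keywords:* Traveling salesman problem, Multiple stacks, Extended formulations, Dynamic programming

---

In the *double TSP with multiple stacks*, proposed by Petersen and Madsen [1], a vehicle collects $n$ items along a Hamiltonian circuit in one city and distributes them along a Hamiltonian circuit in another. The items travel in $s$ stacks of capacity $q$ and cannot be rearranged. The objective is the total length of the two circuits.

The problem has resisted exact methods. Branch-and-cut [2,3,4], branch-and-bound [5] and the enumeration of best tours [6] handle only small instances, and two stacks are reported to be the hardest case in practice [4]. On the polyhedral side, Barbato, Grappe, Lacroix and Wolfler Calvo [4] introduced a polytope with arc and precedence variables. They showed that, for infinite capacity, it inherits every facet of the corresponding polytope for a single circuit. The analogous result for arc variables is in [7].

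These results leave open how much the stacks add to the difficulty of the TSP, a question raised in [8] and studied for approximation algorithms in [9]. A single circuit is handled by the dynamic program of Bellman, Held and Karp [10,11], which gives an algorithm and a linear formulation of size $2^nn^{O(1)}$. For two stacks, the best worst-case bound known to us has order $n!$, up to polynomial factors: one enumerates the loading plans and optimizes the circuits for each [8,12]. The best lower bound known to us for formulations is the $2^{\Omega(n)}$ inherited from the TSP [13,14].

We close this gap for formulations. The answer is in Table 1, and it is the same for linear and semidefinite programs.

**Table 1.** Minimum size of an exact formulation, for fixed $s$ and any capacity $q\ge n/s$.

| Variables | $s=1$ | $s=2$ | $s\ge3$ |
|---|---|---|---|
| Arcs | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n\log n)}$ |
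| Arcs and precedences | $2^{\Theta(n)}$ | $2^{\Theta(n\log\log n)}$ | $2^{\Theta(n\log n)}$ |

For two stacks, we also give an algorithm that meets the Bellman–Held–Karp bound up to a subexponential factor. From three stacks on, every exact formulation has size at least a fixed power of the number of solutions. In terms of formulation size, the main jump therefore occurs at the third stack.

We use several ideas from other areas. The upper bounds start from the staircase decomposition of 321-avoiding permutations [15] and an ordering of it used in [16]; see [17] for related dynamic programs. The lower bounds use the rank theorem of [14], applied to duals of expander codes [18] on the monotone expanders of [19]. Our three-stack layout is related to Kannan's unraveling of a graph, as used in [20]. Grouping solutions by the number of occurrences of each symbol is borrowed from [21]. Our contribution is the two dynamic programs and the two constructions in which the stacks force the circuits to encode a codeword.

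Section 1 fixes the notation and Section 2 states the results. Section 3 contains the dynamic programs. Section 4 introduces a labeling problem, which Section 5 embeds into the double TSP. Section 6 treats a growing number of stacks of infinite capacity.

## 1. Definitions

We write $[n]=\{1,\dots,n\}$ for the set of items and $0$ for the depot. Logarithms are in base 2, and $|z|$ is the Hamming weight of a binary vector $z$.

We represent two circuits by a pair $(P,Q)$ of linear orders of $[n]$. Here $P$ is the pickup order and $Q$ is the *reverse* of the delivery order. The pair is *$s,q$-consistent*, or a *solution*, if the items can be split into at most $s$ stacks of size at most $q$, on each of which $P$ and $Q$ agree. These ordered stacks form a *loading plan*. We always assume $sq\ge n$, and $q$ may be infinite.

Item $i$ is *above* item $j$ if $i$ precedes $j$ in $P$ and follows $j$ in $Q$. This relation is transitive. A *chain* is a sequence of items, each above the next. Its items need distinct stacks, which gives the following.

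**Remark 1.1.** An $s,q$-consistent pair has no chain of $s+1$ items.

The arc variables $x^P_{ij}$ and $x^D_{ij}$ indicate that the pickup and the delivery circuit, respectively, use the arc $(i,j)$. The precedence variables $y^P_{ij}$ and $y^D_{ij}$ indicate that they visit item $i$ before item $j$. Thus $y^D_{ji}=1$ exactly when $i$ precedes $j$ in $Q$. The convex hull of the vectors $(x^P,y^P,x^D,y^D)$ of all solutions is $DTSPMS_{n,s,q}$. For $q=\infty$, it is the polytope of [4]. Its projection onto $(x^P,x^D)$ is $ARC_{n,s,q}$.

A *linear formulation of size $r$* of a convex set $\mathcal R$ expresses it as an affine image of a polyhedron defined by $r$ inequalities and any number of equations. A *semidefinite formulation of size $r$* uses an affine section of the cone of $r\times r$ positive semidefinite matrices instead. The minimum sizes are $\operatorname{xc}(\mathcal R)$ and $\operatorname{sxc}(\mathcal R)$. We have $\operatorname{sxc}\le\operatorname{xc}$, and neither increases on passing to a face or an affine image of a polytope.

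The *psd rank* of a matrix $M$ is the least $r$ such that $M_{ij}=\operatorname{tr}(X_iY_j)$ for positive semidefinite $r\times r$ matrices $X_i,Y_j$. If the columns are split into classes, the psd rank is at most the sum of the psd ranks of the classes.

**Proposition 1.2** ([22,23]; see also [14, Theorem 2.4]). *Consider finitely many points $p_j\in\mathcal R$ and affine functions $h_i$ that are nonnegative on $\mathcal R$. The matrix $(h_i(p_j))$ has psd rank at most $\operatorname{sxc}(\mathcal R)+1$.*

Our upper bounds use the following standard consequence of the flow formulation of paths.

**Proposition 1.3** (see [24]). *Attach a vector to each of the $r$ arcs of an acyclic digraph. The convex hull of the sums of these vectors along source–sink paths has a linear formulation of size $r$.*

## 2. The size of exact and approximate formulations

**Theorem 2.1.** *Fix $s\ge1$ and let $q\ge n/s$ be arbitrary. Both $\operatorname{xc}$ and $\operatorname{sxc}$ are given by the first row of Table 1 for $ARC_{n,s,q}$, and by the second row for $DTSPMS_{n,s,q}$. The implied constants depend only on $s$.*

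Two of these bounds hold in a stronger form.

**Theorem 2.2.** *For arbitrary costs and any $q\ge n/2$, the double TSP with two stacks can be solved in $2^{n+O(\sqrt n\log n)}$ arithmetic operations. Moreover, $\operatorname{xc}(ARC_{n,2,q})\le2^{n+O(\sqrt n\log n)}$.*

**Theorem 2.3.** *For every fixed $s\ge3$ there is $\varepsilon>0$ such that the following holds for all large $n$ and all $q\ge n/s$. Let $\mathcal R\supseteq ARC_{n,s,q}$ be a convex set such that*
$$\inf_{x\in\mathcal R}c\cdot x\ \ge\ (1-\varepsilon)\min_{x\in ARC_{n,s,q}}c\cdot x$$
*whenever $c=(c^P,c^D)$ is a pair of symmetric metrics. Then $\operatorname{sxc}(\mathcal R)\ge2^{\varepsilon n\log n}$.*

We first derive Theorem 2.1 from these two theorems and from Propositions 3.3 and 5.1 below.

**Proof of Theorem 2.1.** Every pair $(P,P)$ is a solution, so both polytopes project onto the TSP polytope. This gives $\operatorname{sxc}\ge2^{\Omega(n)}$ by [14, Main Theorem 5].

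The Bellman–Held–Karp digraph has one state for each set of visited items and last item. When it appends an item, the precedences between that item and all unvisited ones are known. For $s=1$ we have $Q=P$, so Proposition 1.3 gives size $2^{O(n)}$.

For $s=2$, apply Theorem 2.2 and Propositions 3.3 and 5.1. For $s\ge3$, apply Theorem 2.3 to $\mathcal R=ARC_{n,s,q}$, and note that both polytopes have at most $(n!)^2$ vertices. □

## 3. Dynamic programs for two stacks...

A dynamic program that follows the pickup circuit has to remember the order of the items in each stack. We avoid this by building both circuits together, at several places at once. The next lemma is essentially known [15,16], and is proved in the Appendix.

**Lemma 3.1.** *Let $(P,Q)$ be a solution with two stacks. The items can be partitioned into possibly empty blocks $B_0=\emptyset,B_1,B_2,\dots$ such that $B_1\cup\dots\cup B_j$ is a prefix of $P$ for even $j$ and a prefix of $Q$ for odd $j$. Moreover, there is a linear order that agrees with $P$ on every $B_{2j-1}\cup B_{2j}$ and with $Q$ on every $B_{2j}\cup B_{2j+1}$.*

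We call this order the *sweep*, and these unions of two blocks the *segments* of $P$ and of $Q$.

Let $t\ge2$ be an integer. For some residue modulo $t$, the blocks whose index has this residue contain at most $n/t$ items in total. Let $Z$ be their union. The other blocks form *strips*, that is, maximal runs of consecutive indices, each with at most $t-1$ blocks. The *$t$-schedule* lists $Z$ first and then the strips from left to right, each in the order of the sweep.

**Lemma 3.2.** *Every prefix of the $t$-schedule is a union of at most $n/t+t$ intervals of $P$, and likewise of $Q$.*

**Proof.** This is clear for a prefix contained in $Z$. Otherwise, let $i$ be its last item. The segments of $P$ that lie before the strip of $i$ form one interval. At most $t-1$ segments meet this strip, and their blocks lie in the strip or in $Z$. In each of these segments, the items not later than $i$ in the sweep form one interval. All these intervals belong to the prefix, and every other item of the prefix lies in $Z$. The argument for $Q$ is the same. □

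### 3.1. ...with arc variables

**Proof of Theorem 2.2.** We first make consistency a local condition. A *placement* is a tuple $(i,p,p',k,h)$ with $i,p,p',h\in[n]$, $k\in\{1,2\}$ and $h\le q$. It puts item $i$ at position $p$ of $P$, at position $p'$ of $Q$, and at height $h$ of stack $k$. It also prescribes values of two counters $g$ and $g'$:
$$
\begin{aligned}
k=1:&\quad g(p-1)=g'(p'-1)=h-1,\qquad g(p)=g'(p')=h;\\
k=2:&\quad g(p-1)=g(p)=p-h,\qquad g'(p'-1)=g'(p')=p'-h.
\end{aligned}
$$
A set of placements is *compatible* if no item, position of $P$ or position of $Q$ is repeated, and the prescribed values agree with each other and with $g(0)=g'(0)=0$.

In a compatible set of $n$ placements, $g(p)$ counts the items of stack 1 among the first $p$ items of $P$, and $g'$ does the same for $Q$. Hence $h$ is the rank of $i$ within its stack in both orders, and the placements describe a solution. Conversely, a solution with a loading plan gives a compatible set.

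The *state* of a compatible set records:

- its set of items;
- the occupied positions of $P$ and of $Q$;
- the placements at the ends of the maximal occupied intervals of $P$ and of $Q$.

A new placement uses free positions, so its counter values can conflict only with placements at the ends of intervals. The state therefore determines whether the placement can be added, which arcs of the two circuits it completes, and the next state.

Keep the states with at most $2\sqrt n+1$ intervals in each order. There are $2^nn^{O(\sqrt n)}$ of them, each with at most $2n^4$ transitions. Every path from the empty state to a state with $n$ items describes a solution. Every solution arises from such a path, by Lemma 3.2 with $t=\lceil\sqrt n\rceil$. A shortest path computation solves the problem, and Proposition 1.3 gives the formulation. □

### 3.2. ...with precedence variables

The states above do not say in which gap an unplaced item will lie, so they do not determine the precedences. About $\log\log n$ further bits per item are enough.

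**Proposition 3.3.** *We have $\operatorname{xc}(DTSPMS_{n,2,q})\le2^{n\log\log n+O(n)}$.*

**Proof.** The *pattern* of a solution is the map from positions in $P$ to positions in $Q$. It is determined by the positions of stack 1 in the two orders, so there are at most $4^n$ patterns. View a pattern as a consistent pair of orders on $n$ *slots*. The solutions with this pattern are the bijections from slots to items.

Let $t=\lceil\log n\rceil$. Fix a pattern and a $t$-schedule of its slots. Also fix the items in the slots of $Z$ and, for every other item, the residue modulo $t$ of its block. The number of choices is at most
$$4^n\,n^{n/t}\,t^n\le2^{n\log\log n+O(n)}.$$

Fill the slots in the order of the schedule. When a strip begins, reserve for it a set of unplaced items of the right size. Each subsequent step puts a reserved item with the right residue into the next slot. A state records the placed items, the reserved items, and the items at the ends of the occupied intervals. By Lemma 3.2, there are $3^nn^{O(n/t+t)}=2^{O(n)}$ states, and hence $2^{O(n)}$ transitions. The arcs are determined as before.

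The precedences within $Z$ are fixed. Suppose that an item $i$ is placed outside $Z$, and let $j$ be in $Z$ or still unplaced.

- If $j$ is in $Z$, its slot is known.
- If $j$ is unplaced and not reserved, it lies in a later strip. It then follows $i$ in both orders.
- If $j$ is reserved, its residue determines its block. If $i$ and $j$ lie in different segments of $P$, their order in $P$ is known. Otherwise $j$ follows $i$, because the sweep agrees with $P$ on the segment. The same holds for $Q$.

Thus each precedence variable is set by one transition. Put the digraphs for all the choices in parallel and apply Proposition 1.3. □

## 4. A labeling problem of large psd rank

A random binary vector is *$k$-wise uniform* if its restriction to any $k$ coordinates is uniformly distributed. We use the following theorem of Pelleriti and Pokutta.

**Theorem 4.1** ([14, Main Theorem 1 and Example 1.2]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge1$ and $0<\eta\le1$. Let $U,V\subseteq\mathbb F_2^N$ be such that a uniformly random element of either set is $2d$-wise uniform, and $|u+v|\ge\eta N$ for all $u\in U$, $v\in V$. Then the psd rank $r$ of the matrix $(|u+v|-\eta N)_{u,v}$ satisfies $c_2r^2\ge\eta\exp(c_1d\eta^{3/2})$.*

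A list $\pi_1,\dots,\pi_\Delta$ of permutations of $[m]$ is *mixing* if the average of their permutation matrices has operator norm at most $1/100$ on the vectors of sum zero.

Let $W$ be a subspace of $(\mathbb F_2^\ell)^\Delta$. We write $w(a)\in\mathbb F_2^\ell$ for the $a$th component of $w$. A *labeling* $(\sigma,\tau)$ chooses $\sigma_v,\tau_v\in W$ for every $v\in[m]$. Set $N=m\Delta\ell$. A *target* is a vector $b=(b_{v,a})\in\mathbb F_2^N$ with $b_{v,a}\in\mathbb F_2^\ell$. It gives each labeling the cost
$$f_b(\sigma,\tau)=\sum_{v=1}^m\sum_{a=1}^\Delta\bigl|b_{v,a}+\sigma_v(a)+\tau_{\pi_a(v)}(a)\bigr|.\tag{1}$$

**Lemma 4.2.** *For every mixing list with $\Delta\ell$ large enough, there are a subspace $W$ and a set $\mathcal B$ of targets such that:*

1. *$f_b(\sigma,\tau)\ge N/10$ for every $b\in\mathcal B$ and every labeling;*
2. *the matrix $M=(f_b(\sigma,\tau)-N/1000)$, with rows indexed by $\mathcal B$ and columns by the labelings, has psd rank $2^{\Omega(N)}$.*

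*All the constants are absolute.*

A stack preserves order, so we need permutations made of few increasing pieces.

**Lemma 4.3.** *There are constants $\Delta_0,T_0$ such that, for every large $m$, there is a mixing list of $\Delta_0$ permutations of $[m]$, each a disjoint union of at most $T_0$ increasing partial maps.*

Both lemmas are proved in the Appendix.

## 5. Lower bounds for the double TSP...

### 5.1. ...with two stacks and precedence variables

**Proposition 5.1.** *For every $q\ge n/2$, we have $\operatorname{sxc}(DTSPMS_{n,2,q})\ge2^{\Omega(n\log\log n)}$.*

**Proof.** Set
$$\ell=\lfloor\tfrac14\log\log n\rfloor,\qquad K=2^\ell,\qquad\Delta=\Delta_0K^2,\qquad m=\lfloor n/(20\Delta)\rfloor.$$
Repeat each permutation of Lemma 4.3 exactly $K^2$ times, and apply Lemma 4.2 to this mixing list. Then $N=\Theta(n\log\log n)$ and $|W|\le2^{\Delta\ell}=n^{o(1)}$.

We call $a\in[\Delta]$ a *stage* and also write it as a pair $(a_1,a_2)\in[\Delta_0K]\times[K]$. There are $2m$ *rows*. For $v\in[m]$, row $v$ is a *left* row with label $\sigma_v$, and row $m+v$ is a *right* row with label $\tau_v$.

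*The pattern.* For each stack $k\in\{1,2\}$, stage $a$ and row $r$, create a group $G^k_{a,r}$ of slots. It contains a *marker* $\mu^k_{a,r}$ and a *carrier*. It also contains a *probe* if $k=1$ and $r$ is left, or if $k=2$ and $r$ is right. This makes $10m\Delta\le n/2$ slots.

A *round* combines two groups of the same row, one from each stack. It lists the marker of stack 1, the marker of stack 2, the probe, the carrier of the probe's group, and the other carrier. The two orders consist of the following rounds, in lexicographic order of $(a,r)$:
$$
\begin{aligned}
P:&\quad(G^1_{a,r},G^2_{a,r})&&\text{for }1\le a\le\Delta,\\
Q:&\quad(G^1_{a,r},G^2_{a+1,r})&&\text{for }0\le a\le\Delta.
\end{aligned}
$$
The slots of groups that do not exist are omitted. The orders agree on each stack. Append the same sequence of further markers to both, to reach $n$ slots. These can be shared between the stacks within the capacities, so the pattern is $2,q$-consistent.

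Left rows come before right rows. Hence a left probe of stage $a$ precedes a right probe of stage $a'$ in $P$ if and only if $a\le a'$, and in $Q$ if and only if $a<a'$. For the items $i$ and $j$ in these two slots,
$$y^P_{ij}-y^D_{ji}=\begin{cases}1&\text{if }a=a',\\0&\text{otherwise.}\end{cases}\tag{2}$$

*The symbols.* Given a labeling, every slot gets a *symbol*, consisting of a type and a value. For a slot of $G^k_{a,r}$, where row $r$ has label $w$, these are as follows.

| Slot | Type | Value |
|---|---|---|
| Marker | unique to the slot | none |
| Carrier | $(k,\ a,\ \text{side of }r)$ | $w$ |
| Left probe | $(r,a_1)$ | $w(a)$ |
| Right probe | $(r,a_2)$ | $w(a)$ |

The appended markers also have unique types. There are at most $n$ marker symbols, $4\Delta|W|$ carrier symbols and $2m\Delta$ probe symbols, which is $O(n)$ in total. Hence the labelings fall into $2^{O(n)}$ classes according to their multiset of symbols.

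Fix a class and distribute its multiset among the items. A solution is *intended* if it fills each slot with an item having the symbol of that slot, for some labeling of the class. Let $\mathcal F$ be the face of $DTSPMS_{n,2,q}$ obtained by fixing every variable that is constant on the intended solutions.

*Every vertex of $\mathcal F$ is intended.* Each circuit of such a vertex uses only arcs used by the same circuit of some intended solution. It also respects all the precedences common to the intended solutions. In particular, the markers appear in the order of the pattern. Moreover, a carrier of stack $k$ and stage $a$ comes after $\mu^k_{a,1}$ and, if $a<\Delta$, before $\mu^k_{a+1,1}$.

We check by induction along either order that every position holds an item of the type given by the pattern. The first item is a fixed marker.

- A marker determines the type of its successor.
- A probe is followed by a carrier of its own stack and side. The stage of this carrier is forced by the markers already visited.
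- The type of a carrier determines either the type of the carrier that follows it, or that no carrier or probe follows it. In the latter case, the next item is the first unvisited marker.

Thus $P$ and $Q$ each define a type-preserving bijection from slots to items. We show that the two coincide.

The marker $\mu^1_{a,r}$ is above $\mu^2_{a,r}$. By Remark 1.1, no item is above the first and no item is below the second. So every item with a type of stack 1 that precedes $\mu^1_{a,r}$ in $P$ also precedes it in $Q$. These two sets of predecessors have the same size, and hence are equal. Likewise, the items with a type of stack 2 that follow $\mu^2_{a,r}$ are the same in both orders. Each group therefore holds the same items in $P$ and in $Q$. Its slots have different types, so the bijections coincide.

Adjacent carriers have equal values, as they do in all intended solutions. In row $r$, the carrier of $G^1_{a,r}$ is adjacent to that of $G^2_{a,r}$ in $P$ and to that of $G^2_{a+1,r}$ in $Q$. So all the carriers of a row have a common value $w$. A probe followed by a carrier of stage $a$ and value $w$ has value $w(a)$. The symbols thus come from a labeling, which has the multiset of our class. The vertex is intended.

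*The inequalities.* For $b\in\mathcal B$, define the linear function
$$F_b=\sum_{v,a}\ \sum_{i,j}\bigl|b_{v,a}+z_i+z_j\bigr|\,(y^P_{ij}-y^D_{ji}).$$
Here $i$ ranges over the probe items of type $(v,a_1)$, $j$ ranges over those of type $(m+\pi_a(v),a_2)$, and $z_i,z_j$ are their values. By (2), a pair contributes on an intended solution only if its items lie in the same stage. Their types force this stage to be $(a_1,a_2)=a$, and exactly one pair qualifies. Hence $F_b=f_b(\sigma,\tau)$ on the intended solutions of $(\sigma,\tau)$.

By Lemma 4.2, $F_b-N/1000$ is nonnegative on $\mathcal F$. By Proposition 1.2, the columns of $M$ in our class have psd rank at most $\operatorname{sxc}(\mathcal F)+1$. Summing over the classes gives
$$2^{\Omega(n\log\log n)}\le2^{O(n)}\bigl(\operatorname{sxc}(DTSPMS_{n,2,q})+1\bigr).\qquad\square$$

### 5.2. ...with three or more stacks and metric costs

We now prove Theorem 2.3. Two stacks will carry two copies of a word, and the third will compare the copies along increasing maps.

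Fix $s\ge3$ and take the permutations of Lemma 4.3, with $\Delta=\Delta_0$. Let $\psi_1$ be the identity of $[m]$, and let $\psi_2,\dots,\psi_T$ be the increasing pieces of the permutations, where $\psi_i$ is a piece of $\pi_{a(i)}$. By adding empty pieces, we take $T$ to be a constant with $T\ge s$. Set
$$m=\lfloor n/(13Ts)\rfloor,\qquad\ell=\lfloor(\log m)/(3\Delta)\rfloor,$$
and apply Lemma 4.2. Now $N=\Theta(n\log n)$.

A *symbol* is a triple $(\sigma,\tau,\rho)\in W\times W\times(\mathbb F_2^\ell)^\Delta$. There are at most $m$ symbols. A labeling gives each $v\in[m]$ the symbol $\theta_v=(\sigma_v,\tau_v,\rho_v)$, where
$$\rho_v(a)=\tau_{\pi_a(v)}(a).\tag{3}$$

*The items.* A *domino* is a pair of items, called its *tail* and its *head*. We use the following items.

- There is a *wire* $(i,j)$ for $1\le i,j\le T$ with $|i-j|\le1$. The wire $(i,i)$ is a *rung*, and its indices are the domain of $\psi_i$. The other wires are *rails*, with indices $[m]$. A wire has one *marker* domino for each index, and equally many *data* dominoes.
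- There is a single item $[i,j]$, called a *blocker*, for $0\le i,j\le T$ with $|i-j|\le1$.
- There are $s-3$ extra items $e_1,\dots,e_{s-3}$.

For large $n$, these are fewer than $n/s$ items. The remaining items form a set $X$.

Let the *node* $P_i$ be the union of the wires $(i,\cdot)$, and the node $Q_j$ the union of the wires $(\cdot,j)$. Let $L_i$ list the blockers $[i,\cdot]$ by decreasing second index. Let $L'_j$ list the blockers $[\cdot,j]$ by decreasing first index. Consider two lists of *stations*, where the depot, each blocker, each extra item, each node and $X$ count as one station each:
$$
\begin{aligned}
&0,\ e_1,\dots,e_{s-3},\ L_0,P_1,L_1,\dots,P_T,L_T,\ X;\\
&0,\ L'_0,Q_1,L'_1,\dots,Q_T,L'_T,\ e_{s-3},\dots,e_1,\ X.
\end{aligned}\tag{4}
$$
Both have the same constant number $S$ of stations. A pair $(P,Q)$ is *regular* if $P$ visits the stations of the first list one after another, and $Q$ those of the second.

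**Lemma 5.2.** *In a regular solution, $P$ and $Q$ agree on every wire. Conversely, a regular pair that agrees on every wire and on $X$ is a solution.*

**Proof.** In a regular pair, the extra items form a chain above all blockers and wires. For an item $z$ of the indicated wire, each of the following is a chain:
$$
\begin{array}{ll}
\text{wire }(i,i+1):&z,\ [i,i],\ [i,i-1];\\
\text{wire }(i,i):&[i-1,i],\ z,\ [i,i-1];\\
\text{wire }(i+1,i):&[i-1,i],\ [i,i],\ z.
\end{array}
$$
If two items of a wire were ordered differently by $P$ and $Q$, we could replace $z$ by both. With the extra items, this would give a chain of $s+1$ items.

For the converse, use one stack for each extra item. Use three more for the wires $(i,j)$ and blockers $[i,j]$, according to $j-i\in\{-1,0,1\}$. The orders agree on each stack, and each holds fewer than $n/s\le q$ items. The items of $X$ come last in both orders and fit in the remaining space. □

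*Rounds and links.* Order the wires of each node with the rung first. Each node has one *round* for every $v\in[m]$. It involves the index $v$ of each rail of the node. It also involves the index $v$ of the rung in $P_i$, or the index $\psi_i^{-1}(v)$ of the rung in $Q_i$, if this index exists. A round lists the markers of these indices in the order of the wires, followed by one data domino from each of these wires in the same order.

Split the labelings into classes according to the multisets $\{\theta_v\}$ over the indices of each wire. There are at most $4^{3Tm}=2^{O(n)}$ classes. Fix one, and distribute these symbols among the data dominoes of each wire.

Within a node, the edge between the head of a domino $Y$ and the tail of a domino $Y'$ is a *link* in the following cases.

1. $Y$ and $Y'$ are consecutive markers of a round.
2. $Y$ is the last marker of a round, and $Y'$ is a data domino of the first wire involved in that round.
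3. $Y$ and $Y'$ are data dominoes of consecutive wires and have equal symbols. There is one exception: in $Q_i$ with $i\ge2$ and $Y$ in the rung, equality is replaced by $\rho_Y(a(i))=\tau_{Y'}(a(i))$.
4. $Y$ is a data domino of the last wire, and $Y'$ is the first marker of a round.

Given $b\in\mathcal B$, write $b_v=(b_{v,1},\dots,b_{v,\Delta})$. A link of the second kind for round $v$ of $P_1$ has *penalty*
$$|b_v+\sigma_{Y'}+\rho_{Y'}|/(\Delta\ell)\in[0,1].$$
All other links have penalty zero.

*The costs.* Define $c_b=(c^P,c^D)$ from the two lists (4), each viewed as a cycle. Two points in different stations are at distance $7n$ times the distance of their stations on the cycle. Two items of $X$ are at distance 3. Within a node, the two items of a domino are at distance 2, and a link has length 3 plus its penalty. Every other edge within a node is *bad* and has length 4.

All distances within a station lie in $[2,4]$, so $c^P$ and $c^D$ are symmetric metrics.

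A domino is *split* in an order if its two items are not consecutive. A *defect* is a split domino or a bad edge used by a circuit, counted separately in $P$ and $Q$. A regular pair costs
$$C_0+\text{(number of defects)}+\text{(sum of the penalties of the links used)},\tag{5}$$
where $C_0$ does not depend on the pair, and $C_0\le14Sn+6n$.

**Lemma 5.3.** *For every labeling of the class, there is a solution whose cost is $C_0+f_b(\sigma,\tau)/(\Delta\ell)$ for every $b\in\mathcal B$.*

**Proof.** In each wire, match the indices to the data dominoes so that index $v$ gets the symbol $\theta_v$. In each node, list the rounds $1,\dots,m$ with these dominoes, tails first. Use the same order for $X$ in $P$ and $Q$.

Since the maps $\psi_i$ are increasing, the two orders agree on every wire. The pair is a solution by Lemma 5.2. By (3), it has no defect, and its penalties sum to $f_b(\sigma,\tau)/(\Delta\ell)$. □

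**Lemma 5.4.** *For large $n$ and every $b\in\mathcal B$, every solution costs at least $C_0+m/500$.*

**Proof.** A circuit pays at least $7Sn$ between stations. It pays at least $7n$ more unless it visits each station once, going around the cycle in one of the two directions. So we may assume that both circuits do this.

If $P$ and $Q$ follow the lists (4) in opposite directions, the blockers $[0,0],\dots,[T,T]$ form a chain of $T+1>s$ items, which is impossible. If both follow them backward, reverse both orders; this preserves cost and consistency. Hence we may assume that the solution is regular. Let $\beta$ be its number of defects and $\gamma$ its sum of penalties.

A round of a node is *intact* if it occurs as a consecutive run of unsplit dominoes joined by links, in either direction and with any data dominoes. To test this, start at the tail of its first marker and walk toward its head. The links force the required sequence, which has at most 12 items. The walk can fail only at the tail of a split domino, at a bad edge, or at one of the $4T$ edges leaving the nodes. Each of these stops at most 24 walks. Thus at most $24(\beta+4T)$ rounds are not intact.

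An intact round pairs each of its markers with a data domino of the same wire. This domino consists of the next two items of the wire, in the direction from the marker's tail to its head. By Lemma 5.2, a marker whose rounds in $P$ and in $Q$ are both intact is paired with the same data domino in both.

Call $v$ *sound* if round $v$ is intact in all $2T$ nodes. The rails and the first rung join the nodes into the path
$$\dots,\ P_3,\ Q_2,\ P_1,\ Q_1,\ P_2,\ Q_3,\ \dots$$
For sound $v$, the links of the third kind show that the data dominoes paired with index $v$ on these wires have a common symbol $(\sigma_v,\tau_v,\rho_v)$. For other $v$, set $\sigma_v=\tau_v=0$. This defines a labeling.

Suppose that $v$ and $\pi_a(v)$ are sound, and let $\psi_i$ be the piece of $\pi_a$ defined at $v$. The marker $v$ of the rung $(i,i)$ lies in round $v$ of $P_i$ and in round $\pi_a(v)$ of $Q_i$. The first round shows that its data domino has symbol $(\sigma_v,\tau_v,\rho_v)$. The second then gives (3). So the term $(v,a)$ of (1) is accounted for by the penalty of round $v$ of $P_1$.

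Each unsound $v$ affects at most $2\Delta$ terms of (1), and each term is at most $\ell$. By Lemma 4.2,
$$\frac m{10}\le\frac{f_b(\sigma,\tau)}{\Delta\ell}\le\gamma+48(\beta+4T).$$
Thus $\beta+\gamma\ge m/480-4T\ge m/500$ for large $n$, and (5) concludes the proof. □

**Proof of Theorem 2.3.** Since $C_0=O(m)$, every small enough constant $\varepsilon>0$ satisfies
$$(1-\varepsilon)(C_0+m/500)\ge C_0+m/1000.$$
By Lemma 5.4, the affine function $c_b\cdot x-C_0-m/1000$ is then nonnegative on $\mathcal R$. At the solution given by Lemma 5.3, its value is
$$\frac{f_b(\sigma,\tau)-N/1000}{\Delta\ell}.$$
By Proposition 1.2, the columns of $M$ in each class have psd rank at most $\operatorname{sxc}(\mathcal R)+1$. Summing over the classes gives
$$2^{\Omega(n\log n)}\le2^{O(n)}(\operatorname{sxc}(\mathcal R)+1).$$
The theorem follows after decreasing $\varepsilon$ if necessary. □

## 6. Any number of stacks of infinite capacity

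For $s=n$, the circuits are independent and the size is again $2^{\Theta(n)}$. The next result describes the transition.

**Theorem 6.1.** *For large $n$ and all $3\le s\le n$, both $\operatorname{xc}$ and $\operatorname{sxc}$ of $ARC_{n,s,\infty}$ and of $DTSPMS_{n,s,\infty}$ equal*
$$2^{\Theta(n+(n-s)\log(n-s+1))},$$
*with absolute constants.*

**Proof.** On the face $x^P_{0n}=x^D_{0n}=1$ of $ARC_{n,s,\infty}$, item $n$ is above all the others and needs its own stack. This face maps affinely onto $ARC_{n-1,s-1,\infty}$. Repeating the argument leads to $ARC_{n-s+3,3,\infty}$. Theorem 2.3 and the bound $2^{\Omega(n)}$ inherited from the TSP give the lower bound.

For the upper bound, let $\nu=n-s$. By splitting stacks, every solution has a loading plan with exactly $s$ nonempty stacks. At most $2\nu$ items then share their stack with another item. Choosing these items, listing them and cutting the list into stacks shows that there are at most $2^n(2\nu)!\,4^\nu$ such plans, up to the names of the stacks.

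For a fixed plan, $P$ and $Q$ are independent linear extensions of the order given by the stacks. Each is described by a subgraph of the Bellman–Held–Karp digraph. Put these two subgraphs in series, put all the plans in parallel, and apply Proposition 1.3. □

## 7. Concluding remarks

All the facets inherited from the single-circuit polytope in [4] are captured by two Bellman–Held–Karp digraphs, of size $2^{O(n)}$. For every fixed $s\ge2$, Theorem 2.1 shows that completing them to a description of $DTSPMS_{n,s,q}$ takes superexponentially many further inequalities, even with additional variables. For two stacks, this cost disappears when the precedence variables are projected out. For three stacks it does not.

Our lower bounds are asymptotic and their constants are small, so they do not predict behavior on small instances. They concern formulations whose feasible region is independent of the costs, and they do not bound the running time of general algorithms. The hard instances are metric, but we have not realized them in the Euclidean plane. That case remains open, as does the size of formulations for many stacks of small capacity.

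## Appendix

**Proof of Lemma 3.1.** Let $X$ be the set of items that are above some item, and let $Y$ be its complement. By Remark 1.1, if $i$ is above $j$, then $i\in X$ and $j\in Y$. Hence $P$ and $Q$ agree on $X$ and on $Y$.

Let $S_0=\emptyset$. For odd $j$, let $S_j$ be the longest prefix of $Q$ whose items of $X$ all lie in $S_{j-1}$. For even $j\ge2$, let $S_j$ be the longest prefix of $P$ whose items of $Y$ all lie in $S_{j-1}$. Each $S_j$ meets $X$ and $Y$ in initial parts of their orders. Therefore
$$S_j\cap X=S_{j-1}\cap X\ \ (j\text{ odd}),\qquad S_j\cap Y=S_{j-1}\cap Y\ \ (j\text{ even}).\tag{6}$$

These sets are nested. Indeed, if $S_{j-2}\subseteq S_{j-1}$, then $S_{j-2}$ is a candidate in the definition of $S_j$, so $S_{j-2}\subseteq S_j$. Applying (6) to $j-1$ and $j$ gives $S_{j-1}\subseteq S_j$.

Suppose that $S_j=S_{j+1}\ne[n]$ for some $j\ge1$. This set is a prefix of both orders. The next item of $P$ lies in $Y$, and the next item of $Q$ lies in $X$. The former is above the latter, a contradiction. So the sets eventually equal $[n]$.

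Let $B_j=S_j\setminus S_{j-1}$. By (6), each block lies in $X$ or in $Y$, so $P$ and $Q$ agree on it. Two linear orders that agree on the intersection of their ground sets have a common linear extension. We can thus build the sweep by adding one block at a time. □

**Proof of Lemma 4.2.** By the Gilbert–Varshamov bound, for large $\Delta\ell$ there is a binary linear code of length $\Delta\ell$, dimension at least $3\Delta\ell/4$ and minimum weight at least $\Delta\ell/50$. Let $W$ be its dual. Define
$$\mathcal C=\bigl\{(\sigma_v(a)+\tau_{\pi_a(v)}(a))_{v,a}:(\sigma,\tau)\text{ a labeling}\bigr\}\subseteq\mathbb F_2^N.$$
Then $\dim\mathcal C\le2m\dim W\le N/2$. A Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points, so some $b_0$ is at distance more than $N/10$ from $\mathcal C$. The set $\mathcal B=b_0+\mathcal C$ satisfies the first assertion.

We bound the minimum weight of $\mathcal C^\perp$ as in [18]. View $(v,a)$ as an edge from a left vertex $v$ to a right vertex $\pi_a(v)$. A vector $z\in\mathcal C^\perp$ restricts to a word of $W^\perp$ on the edges at each vertex. Suppose $z\ne0$. Let $A$ and $A'$ be the sets of left and right vertices where this word is nonzero, and set $k=\sqrt{|A||A'|}$.

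The support of $z$ lies on the edges between $A$ and $A'$. Since the list is mixing, there are at most $\Delta(k^2/m+k/100)$ such edges. Hence
$$\frac{\Delta\ell k}{50}\le|z|\le\Delta\ell\Bigl(\frac{k^2}m+\frac k{100}\Bigr).$$
It follows that $k\ge m/100$ and $|z|\ge N/5000$.

A uniformly random element of $\mathcal C$, or of its translate $\mathcal B$, is therefore $2d$-wise uniform whenever $2d<N/5000$. Up to repeated columns, $M$ is the matrix of Theorem 4.1 with $U=\mathcal B$, $V=\mathcal C$ and $\eta=1/1000$. This gives the second assertion. □

**Proof of Lemma 4.3.** Bourgain and Yehudayoff [19] prove that there are constants $d$ and $c>0$ with the following property. For every large $m$, there are $d$ strictly increasing partial maps of $[m]$ under which the images of any set $A$ with $|A|\le m/2$ together cover at least $(1+c)|A|$ elements.

Extend each map to a permutation, using the increasing bijection from the complement of its domain to the complement of its image. Take these $d$ permutations, their inverses, and $2d$ copies of the identity. Each has at most two increasing pieces.

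Their average matrix is symmetric and positive semidefinite. It is the random walk on a regular multigraph of constant degree, in which at least $c|A|$ edges leave every set $A$ with $|A|\le m/2$. By Cheeger's inequality [25], its second eigenvalue is at most a constant $\lambda<1$.

Choose a constant $k$ with $\lambda^k\le1/100$. The list of all $(4d)^k$ products of $k$ of these permutations is mixing. Compositions of increasing partial maps are increasing, so each product has at most $2^k$ increasing pieces. □

## References

[1] H.L. Petersen, O.B.G. Madsen, The double travelling salesman problem with multiple stacks—formulation and heuristic solution approaches, European J. Oper. Res. 198 (2009) 139–147.

[2] H.L. Petersen, C. Archetti, M.G. Speranza, Exact solutions to the double travelling salesman problem with multiple stacks, Networks 56 (2010) 229–243.

[3] M.A. Alba Martínez, J.-F. Cordeau, M. Dell'Amico, M. Iori, A branch-and-cut algorithm for the double traveling salesman problem with multiple stacks, INFORMS J. Comput. 25 (2013) 41–55.

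[4] M. Barbato, R. Grappe, M. Lacroix, R. Wolfler Calvo, Polyhedral results and a branch-and-cut algorithm for the double traveling salesman problem with multiple stacks, Discrete Optim. 21 (2016) 25–41.

[5] F. Carrabs, R. Cerulli, M.G. Speranza, A branch-and-bound algorithm for the double travelling salesman problem with two stacks, Networks 61 (2013) 58–75.

[6] R.M. Lusby, J. Larsen, M. Ehrgott, D. Ryan, An exact method for the double TSP with multiple stacks, Int. Trans. Oper. Res. 17 (2010) 637–652.

[7] S. Borne, R. Grappe, M. Lacroix, The uncapacitated asymmetric traveling salesman problem with multiple stacks, in: Combinatorial Optimization, LNCS 7422, Springer, 2012, pp. 105–116.

[8] S. Toulouse, R. Wolfler Calvo, On the complexity of the multiple stack TSP, kSTSP, in: Proc. TAMC 2009, Springer, pp. 360–369.

[9] L. Alfandari, S. Toulouse, Approximation of the double travelling salesman problem with multiple stacks, arXiv:2010.00138.

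[10] R. Bellman, Dynamic programming treatment of the travelling salesman problem, J. ACM 9 (1962) 61–63.

[11] M. Held, R.M. Karp, A dynamic programming approach to sequencing problems, J. SIAM 10 (1962) 196–210.

[12] M. Casazza, A. Ceselli, M. Nunkesser, Efficient algorithms for the double traveling salesman problem with multiple stacks, Comput. Oper. Res. 39 (2012) 1044–1053.

[13] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017), Article 41.

[14] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578, 2026.

[15] M.H. Albert, M.D. Atkinson, R. Brignall, N. Ruškuc, R. Smith, J. West, Growth rates for subclasses of Av(321), Electron. J. Combin. 17 (2010) R141.

[16] V. Jelínek, J. Kynčl, Hardness of permutation pattern matching, in: Proc. SODA 2017; arXiv:1608.00529.

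[17] B.A. Berendsohn, L. Kozma, D. Marx, Finding and counting permutations via CSPs, arXiv:1908.04673.

[18] M. Sipser, D.A. Spielman, Expander codes, IEEE Trans. Inform. Theory 42 (1996) 1710–1722.

[19] J. Bourgain, A. Yehudayoff, Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders, Geom. Funct. Anal. 23 (2013) 1–41.

[20] V. Dujmović, A. Sidiropoulos, D.R. Wood, Layouts of expander graphs, arXiv:1501.05020.

[21] M. Cygan, F.V. Fomin, A. Golovnev, A.S. Kulikov, I. Mihajlin, J. Pachocki, A. Socała, Tight lower bounds on graph embedding problems, J. ACM 64 (2017), Article 18.

[22] J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38 (2013) 248–264.

[23] G. Braun, S. Pokutta, D. Zink, Affine reductions for LPs and SDPs, Math. Program. 173 (2019) 281–312.

[24] R.K. Martin, R.L. Rardin, B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Oper. Res. 38 (1990) 127–138.

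[25] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006) 439–561.
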